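# Asynchronous Optimization over Graphs: Linear Convergence with a Fixed Stepsize under Unbounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cannelli, Facchinei, Scutari and Kungurtsev proved that their asynchronous algorithm DAsyFLEXA converges linearly under the Luo–Tseng error bound. Their theorem needs uniform bounds on the delays and on the gaps between updates, and its stepsize depends on both. We show that the unmodified algorithm converges linearly per epoch with a fixed stepsize and unbounded delays, provided that each agent refreshes its information within $P$ of its own updates. The stepsize has the optimal order $1/P$. Our first linear convergence theorem contains theirs. It permits arbitrary agent speeds for LASSO, sparse logistic regression, strongly convex problems and generic nonconvex quadratic programs. Our second needs only the original error bound, for convex problems with a unique solution and snapshot reads. Counterexamples show that none of these three conditions can be deleted.

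**Index Terms.** Asynchronous algorithms, block-coordinate methods, error bounds, linear convergence, unbounded delays.

## I. Introduction

A set $\mathcal N=\{1,\dots,N\}$ of agents, placed on an undirected graph, must solve

$$\min_{x\in\mathcal X=\prod_i\mathcal X_i}\ V(x)=\underbrace{\sum_{i=1}^N f_i(x_{\mathcal N_i})}_{F(x)}+\underbrace{\sum_{i=1}^N g_i(x_i)}_{G(x)}. \tag{P}$$

Agent $i$ owns the block $x_i\in\mathbb R^{n_i}$, and $\mathcal N_i$ consists of $i$ and its neighbors. The functions $f_i$ are smooth and possibly nonconvex. The functions $g_i$ are convex and possibly nonsmooth.

Cannelli et al. [1] designed DAsyFLEXA for this problem. Their main result [1, Theorem 3] gives linear convergence under the Luo–Tseng error bound [2]. It requires that every agent update within any $B$ iterations, that no delay exceed $D$ iterations, and that the stepsize be small in terms of $B$ and $D$.

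Both bounds refer to the global iteration counter. Making one agent faster therefore increases $B$ and $D$ and reduces the admissible stepsize. If the ratio between two agents' speeds is unbounded, no stepsize is covered.

### A. Major contributions

We measure staleness on the reader's own clock: an agent must not use information that predates its last $P$ updates. The other agents may update arbitrarily often in the meantime. We obtain the following results for fixed stepsizes $\gamma\le\bar\gamma/P$.

1. **Convex and nonconvex problems (Theorem 3).** Divide the agents into teams, with comparable speeds inside a team and arbitrary speeds across teams. DAsyFLEXA converges linearly per epoch if error bounds also hold for the subproblems of unions of teams. With one team, this extra condition is void and we recover the theorem of [1]. For the classes listed in the abstract, each agent can be its own team, and both $B$ and $D$ disappear.
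2. **Convex problems with a unique solution (Theorem 4).** If each update reads a snapshot of the other blocks, the Luo–Tseng bound alone suffices, again without $B$ or $D$.
3. **Sharpness (Section IV).** The additional hypotheses cannot be deleted. The order $1/P$ of the stepsize and the order $\gamma$ of the rate exponent are optimal.

To our knowledge, these are the first fixed-stepsize linear rates for DAsyFLEXA, or for the block proximal gradient method it contains, that allow adversarial activations and unbounded delays without diagonal dominance.

The constant $\bar\gamma$ is not optimized. It deteriorates quickly with the number of teams, and in the proof of Theorem 4 it is doubly exponentially small in $N$. The theorems establish that a stepsize independent of the delays exists; they are not tuning rules.

### B. Related works

**(a) Bounded delays.** Tseng [3] proved linear convergence of partially asynchronous gradient projection under an error bound. Later work treats proximal steps and surrogates [1], [4], the Polyak–Łojasiewicz condition [5], and locally chosen stepsizes [6]. These are the closest results to ours. Their stepsizes vanish as the delay bounds grow.

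**(b) Unbounded delays.** The theory of total asynchrony [7], [8] needs no freshness condition. It relies on contraction in a block maximum norm, which for gradient methods is a form of diagonal dominance. Other approaches reduce the stepsize when delays grow [9]–[11], or draw blocks at random, independently of the delays [12]. Delay-independent stepsizes are also known when every worker updates the whole vector through a server [13]–[15]. We measure progress in epochs, as in [13], and our count of overlapping delay windows adapts an idea used in [14].

**(c) Unrestricted activation without delays.** Products of projections in arbitrary order are studied in [16]–[18]. From this literature we borrow the induction on the number of operators and the idea of requiring regularity of every subfamily, which is Bauschke's innate regularity [17]. Yang [19] removes bounded sweeps for nonconvex problems under a probabilistic progress condition.

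Section II presents examples, Section III the algorithm and the theorems, and Section IV the counterexamples. The Appendix contains the remaining proofs.

## II. Motivating Examples

*Example #1 – Sparse learning.* LASSO and $\ell_1$-regularized logistic regression have the form $h(Ax)+\lambda\|x\|_1$. The matrix $A$ usually has a large kernel, and diagonal dominance fails. Blocks can differ greatly in cost, so a slow agent may miss very many updates while computing one of its own. Theorem 3 covers every $A$ and all relative speeds. Group LASSO satisfies the Luo–Tseng bound [20], so Theorem 4 covers it whenever its solution is unique.

*Example #2 – Matrix completion.* Consider

$$\min_{X,Y}\ \tfrac12\|(X^TY-Z)_\Omega\|_F^2+\tfrac\lambda2\|X\|_F^2+\tfrac\xi2\|Y\|_F^2,\qquad\lambda,\xi>0.$$

Let one team own the columns of $X$ and another those of $Y$. Each team has a strongly convex subproblem. Theorem 2 therefore applies whatever the relative speed of the teams, and so does Theorem 3 whenever the Luo–Tseng assumption holds.

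## III. Distributed Asynchronous Algorithm

We recall the method of [1]. At iteration $k$, one agent $i=i^k$ updates. For each $j\in\mathcal N_i$ it uses a copy $x^k(j)$ of $x_{\mathcal N_j}$. Each block of each copy comes from some iterate $x^t$ with $0\le t\le k$, and these times may all differ. Block $i$ of $x^k(i)$ is current.

**Algorithm 1 (DAsyFLEXA [1]).** Choose $x^0\in\mathcal X$ and $\gamma\in(0,1]$. At iteration $k$, agent $i=i^k$ computes

$$\hat x^k=\arg\min_{z\in\mathcal X_i}\Big\{\tilde f_i(z;x^k(i))+\sum_{j\in\mathcal N_i\setminus\{i\}}\langle\nabla_i f_j(x^k(j)),z-x_i^k\rangle+g_i(z)\Big\} \tag{1}$$

and sets $x_i^{k+1}=x_i^k+\gamma(\hat x^k-x_i^k)$. The other blocks do not change.

A *schedule* is a choice of the activations and read times. It may depend on the iterates. Let $r_k$ be the oldest time read at iteration $k$, and call $W_k=\{r_k,\dots,k-1\}$ the *read window*.

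Starting from $0$, cut the iterations into consecutive *epochs*, each ending as soon as every agent has updated in it. Let $m(k)$ be the number of epochs completed by iterations $0,\dots,k-1$.

### A. Assumptions

**On Problem (P).** Extend $g_i$ by $+\infty$ outside $\mathcal X_i$, and put $\mathcal L^0=\{x\in\mathcal X:V(x)\le V(x^0)\}$.

**Assumption A.** Each $\mathcal X_i$ is nonempty, closed and convex. Each $g_i$ is convex, lower semicontinuous and finite on $\mathcal X_i$. Problem (P) has a solution. The $f_i$ are $C^1$, and either their gradients are Lipschitz on $\mathcal X$, or they are locally Lipschitz and $\mathcal L^0$ is compact.

**On the error bound.** Define $R(x)=x-\operatorname{prox}_G(x-\nabla F(x))$. The stationary set is $\mathcal X^\star=\{x:R(x)=0\}$.

**Assumption B (Luo–Tseng).**

- (B1) For each $\eta>\min V$ there are $\epsilon,\kappa>0$ such that $\operatorname{dist}(x,\mathcal X^\star)\le\kappa\|R(x)\|$ whenever $V(x)\le\eta$ and $\|R(x)\|\le\epsilon$.
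- (B2) The distance between stationary points with different objective values is bounded away from zero.

**On the subproblems.**

**Assumption C.** Each $\tilde f_i(\cdot;y)$ is $C^1$ and $\tau$-strongly convex on $\mathcal X_i$, and $\nabla\tilde f_i(y_i;y)=\nabla_i f_i(y)$. The map $\nabla\tilde f_i(z;\cdot)$ is Lipschitz, uniformly in $z$.

These are the assumptions of [1], with lower semicontinuity made explicit and connectivity omitted.

**On the asynchronous model.** Fix a partition of $\mathcal N$ into *teams*.

**Assumption D.**

- (D1) Every agent updates infinitely often. Among any $B$ consecutive updates made by one team, each member of that team appears.
- (D2) There is an integer $P\ge1$ such that, for every $k$, agent $i^k$ makes fewer than $P$ updates in $W_k$.

The model of [1] satisfies Assumption D with one team and $P=D+1$. For singleton teams, we can take $B=1$, and D1 says only that nobody stops forever. The delays $k-r_k$ may then be unbounded.

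In shared memory, an agent that repeatedly reads, computes and writes satisfies D2 with $P=1$, however long its computations take. With message passing, an agent can enforce D2 by requesting fresh data after every $P$ updates. The other agents must answer such requests, but they need not complete an update.

**On groups of agents.** A *coalition* is a union of teams. For $S\subseteq\mathcal N$, a subscript $S$ selects the blocks in $S$, and $S^c=\mathcal N\setminus S$. Let $\mathcal H$ be the product of the projections of $\mathcal L^0$ onto the blocks.

**Assumption E.** For each coalition $S\ne\emptyset,\mathcal N$, there are a constant $\kappa_S$ and sets $Z_S(u)$ such that

$$\operatorname{dist}(x_S,Z_S(x_{S^c}))\le\kappa_S\|R_S(x)\|\qquad\text{for all }x\in\mathcal H, \tag{2}$$

and one of the following holds:

- (E1) $F$ is convex in $x_S$, and $Z_S(u)=\arg\min V(\cdot,u)$.
- (E2) Each $Z_S(u)$ has at most $M$ points, with $M$ independent of $u$.

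The points in E2 need not be stationary. Assumption E is void for one team. The next result verifies it in other cases.

**Proposition 1.** Let Assumption A hold and let $V$ be coercive.

(a) Suppose that $G$ has a polyhedral epigraph and $F(x)=h(Ax)+\langle b,x\rangle$, where $h$ has a locally Lipschitz gradient and is strongly convex on bounded sets. Then B holds, and E holds for every partition.

(b) Suppose that $F$ is convex in $x_S$ and $V$ is strongly convex in $x_S$, uniformly in $x_{S^c}$. Then (2) and E1 hold for $S$. If this is so for $S=\mathcal N$, then B holds, and E holds for every partition.

(c) Fix $G$ with a polyhedral epigraph, and let $F(x)=\frac12x^TQx+\langle b,x\rangle$. For all symmetric $Q$ outside a set of measure zero, B holds and E holds for every partition. For box constraints and $\ell_1$ penalties, it suffices that all principal minors of $Q$ be nonzero.

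*Proof.* See Appendix F.

### B. Convergence analysis

Write $\Delta=V(x^0)-\min V$. The positive constants $\bar\gamma,C,c$ below depend only on (P), the surrogates, $x^0$, the teams and $B$. They do not depend on $\gamma$, $P$ or the schedule.

**Theorem 2.** Under Assumptions A, C, D and E, there is $\bar\gamma>0$ such that the following hold for $0<\gamma\le\bar\gamma/P$.

(a) All iterates belong to $\mathcal L^0$.

(b) $R(x^k)\to0$, so every limit point is stationary.

(c) If $\gamma m(k)\ge6$, then $\min_{t\le k}\|R(x^t)\|^2\le C\Delta/(\gamma m(k))$.

*Proof.* See Appendix C.

**Theorem 3.** In the setting of Theorem 2, let Assumption B hold as well. Then $x^k$ converges to some $x^\star\in\mathcal X^\star$, and

$$\|x^k-x^\star\|=O\big(e^{-c\gamma m(k)}\big),\qquad |V(x^k)-V(x^\star)|=O\big(e^{-2c\gamma m(k)}\big).$$

The factors hidden in $O(\cdot)$ may depend on the run.

*Proof.* See Appendix D.

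With one team, $m(k)\ge\lfloor k/B\rfloor$. For given surrogates, Theorem 3 thus yields the linear convergence of [1, Theorem 3]. Its exponent is proportional to $\gamma$, whereas the factor $\lambda$ given in [1] satisfies $1-\lambda=O(\gamma^2)$.

With singleton teams, neither the stepsize nor the rate per epoch depends on the agents' relative speeds.

The next theorem dispenses with Assumption E. We say that the agents *read snapshots* if, for every $k$, all blocks other than $i^k$ in all the copies $x^k(j)$ come from a single iterate $x^{t_k}$, with $r_k\le t_k\le k$.

**Theorem 4.** Let Assumptions A–D hold with singleton teams. Suppose that:

1. $F$ is convex, with locally Lipschitz gradient, on an open convex set containing $\mathcal X$;
2. (P) has a unique solution $x^\star$;
3. the agents read snapshots.

Then there is $\bar\gamma>0$ such that, for $0<\gamma\le\bar\gamma/P$ and all $k\ge0$,

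$$V(x^k)-V(x^\star)\le2\Delta e^{-c\gamma m(k)},\qquad\|x^k-x^\star\|^2\le C\Delta e^{-c\gamma m(k)}.$$

*Proof.* See Appendix E.

## IV. Counterexamples

In this section the blocks are scalar, the graph is complete and $G=0$ on $\mathcal X$. We use $\tilde f_i(z;y)=\nabla_if_i(y)(z-y_i)+\frac12(z-y_i)^2$, so that (1) is a projected gradient step with unit stepsize.

### A. Stepsize and rate

Take two unconstrained agents with $f_1=0$ and $f_2=\frac12\|x\|^2$. If agent 1 uses each value of $\nabla_1f_2$ for $P$ updates, these updates multiply $x_1$ by $1-\gamma P$. The method therefore diverges for $\gamma>2/P$ and $x_1^0\neq0$.

With cyclic updates and no delays, one epoch multiplies $x$ by $1-\gamma$. Hence the orders in $P$ and $\gamma$ in Theorems 3 and 4 are optimal.

### B. The additional hypotheses

**Proposition 5.** Theorem 4 becomes false if any one of convexity, uniqueness and snapshot reads is deleted. In each case there is a problem on which, for every $\gamma\in(0,1)$, some schedule with $P=1$ prevents convergence to a stationary point. In particular, Assumption E cannot be deleted from Theorem 3.

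*Proof.* On $[-1,1]\times[0,1]^2$ define

$$H(t,z_1,z_2)=\frac{z_1^2}{2+t}+\frac{z_2^2}{2-t}+z_1+z_2.$$

This function is smooth and convex for $|t|<2$. Start at $(0,1,1)$, and let these three agents update without delays.

Since $\partial_{z_l}H\ge1$, an update of $z_l$ multiplies it by $1-\gamma$. Finitely many updates therefore give $z_1\ge4z_2>0$. Then $\partial_tH\le-7z_2^2/9$ on $[-1,1]$, so finitely many updates of $t$ give $t\ge3/4$. By symmetry, we can next reach $t\le-3/4$. We repeat these swings forever.

*Uniqueness.* Take $V=H$. Then $\mathcal X^\star=\{z=0\}$, and the $z$-part of $R$ equals $z$, so B holds. The iterates do not converge.

*Convexity.* Add agents $p,q\in[0,1]$, both starting at $0$, and take

$$V=H+p(t^2+t-1)+q(t^2-t-1).$$

A stationary point has $z=0$. If $t\ge0$, it also has $q=1$, so $\partial_tV=p(2t+1)+2t-1$. This excludes $t>1/2$. For $0\le t\le1/2$ we get $p=1$ and then $t=0$. By symmetry, the only stationary point is $t=0$, $z=0$, $p=q=1$.

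Near this point, $R=(\partial_tV,z_1,z_2,p-1,q-1)$ and $\partial_tV=2(p+q)t+p-q+O(\|z\|^2)$. This gives the error bound locally, and compactness gives B.

Now update $p$ only when $t\ge3/4$ and $q$ only when $t\le-3/4$, without delays. Both remain zero, so the swings continue. One of their partial derivatives is always at most $-1$. Thus $\|R(x^k)\|\ge1$ for all $k$.

*Snapshots.* Add one agent $p\in[0,1]$, starting at $1$, and take

$$V=H+p+(t-p)_+^2+(-t-p)_+^2.$$

This function is convex and grows at least quadratically from its unique minimizer $0$. Hence B holds, by the first argument in Appendix F. While $p=1$, the swings are unaffected.

Give $f_1=V+tp$ and $f_2=-tp$ to two agents other than the owner of $p$, and set the remaining $f_j$ to zero. Between its consecutive updates, the owner of $p$ reads $\partial_pf_1$ when $t\le-3/4$ and $\partial_pf_2$ when $t\ge3/4$. The sum is at most $-1/2$, so $p$ remains $1$. ∎

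## V. Appendix

### A. Notation

The constants $C,c$ may change from line to line, with the dependence allowed in Section III-B. The phrase "$\gamma P$ is small" means that $\gamma P$ is below such a constant.

Let $\mathcal L=\mathcal L^0$, except in Appendix E, where $\mathcal L$ is a larger compact level set.

**On the constant $L$.** If $\mathcal L$ is not compact, put $\mathcal K=\mathcal X$. Otherwise, consider all subproblems (1) whose data are blocks of points of $\mathcal L$. Their solutions are uniformly bounded. Indeed, their smooth parts are $\tau$-strongly convex with uniformly bounded gradients at $x_i^0$, and $g_i$ has an affine minorant.

In this case choose a compact convex product set $\mathcal K\subseteq\mathcal X$ whose factors contain these solutions. We also require $\mathcal K$ to contain all points of $\mathcal X$ within distance $1$ of $\mathcal L$.

Let $L$ be a Lipschitz constant on $\mathcal K$ of $\nabla F$ and of every $\nabla f_j$. Then $R$ is Lipschitz on $\mathcal K$. We always assume $\gamma P\le\min\{1,\tau/(2L)\}$.

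**Updates.** With $i=i^k$, define

$$s^k=\hat x^k-x_i^k,\qquad v^k=\sum_{j\in\mathcal N_i}\nabla_if_j(x^k(j)),\qquad\varepsilon_k=\|v^k-\nabla_iF(x^k)\|,$$

$$w_k=g_i(x_i^k)-g_i(\hat x^k)-\langle v^k,s^k\rangle.$$

Let $\tilde v^k$ be the gradient at $\hat x^k$ of the smooth part of (1).

**Intervals.** An interval of iterations $I=[a,b)$ is *safe* if $x^0,\dots,x^b\in\mathcal L$. For a safe interval put

$$\operatorname{osc}(I)=\max_{a\le t,t'\le b}\|x^t-x^{t'}\|,\qquad\mathcal E_S(I)=\gamma\sum_{k\in I,\ i^k\in S}w_k,$$

$$U_S(I)=\gamma\sum_{k\in I,\ i^k\notin S}\|s^k\|,\qquad\alpha_S(I)^2=\mathcal E_S(I)+U_S(I)^2.$$

Thus $\mathcal E_S$ is the decrease predicted by the agents in $S$, and $U_S$ is the distance traveled by the others. Finally, set

$$G_S(x)=\sum_{i\in S}g_i(x_i),\qquad V_S(x)=\inf\{V(y):y_{S^c}=x_{S^c}\},\qquad\delta_S=V-V_S.$$

### B. Preliminaries

The following estimates are of a standard type; compare [1], [21].

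**Lemma 6.** Suppose $x^0,\dots,x^k\in\mathcal L$, and let $i=i^k$.

(a) We have $\tau\|s^k\|^2\le w_k$ and $\|\tilde v^k-v^k\|\le C\|s^k\|$. For every $z\in\mathcal X_i$,

$$\begin{aligned}g_i(\hat x^k)-g_i(z)+\langle\tilde v^k,\hat x^k-z\rangle&\le0,\\ g_i(x_i^k)-g_i(z)+\langle\tilde v^k,x_i^k-z\rangle&\le w_k.\end{aligned} \tag{3}$$

(b) Let $y\in\mathcal K$ satisfy $y_i=x_i^k$, and obtain $y^+$ by replacing this block with $x_i^{k+1}$. Then

$$V(y^+)\le V(y)-\frac\gamma2w_k+\frac\gamma\tau\|v^k-\nabla_iF(y)\|^2. \tag{4}$$

(c) We have $\varepsilon_k\le C\operatorname{osc}(W_k)$ and

$$\|R_i(x^k)\|\le C(\|s^k\|+\varepsilon_k),\qquad\|s^k\|\le C(\|R_i(x^k)\|+\varepsilon_k).$$

*Proof.* We drop the index $k$ where possible.

(a) Optimality gives $-\tilde v\in\partial g_i(\hat x)$, which is the first inequality in (3). Assumption C gives $\langle\tilde v-v,s\rangle\ge\tau\|s\|^2$. Taking $z=x_i$ yields $w\ge\tau\|s\|^2$. The left side of the second inequality in (3) exceeds that of the first by $w-\langle\tilde v-v,s\rangle\le w$.

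Let $y'$ be $x^k(i)$ with block $i$ replaced by $\hat x$. The vector $\nabla\tilde f_i(\hat x;y')=\nabla_if_i(y')$ is within $C\|s\|$ of both $\nabla\tilde f_i(\hat x;x^k(i))$ and $\nabla_if_i(x^k(i))$. Hence $\|\tilde v-v\|\le C\|s\|$.

(b) Put $e=\|v-\nabla_iF(y)\|$. The descent lemma and convexity of $g_i$ give

$$V(y^+)-V(y)\le-\gamma w+\gamma e\|s\|+\tfrac12L\gamma^2\|s\|^2.$$

Now use $e\|s\|\le e^2/\tau+w/4$ and $\gamma\le\tau/(2L)$.

(c) Every block read is within $\operatorname{osc}(W_k)$ of its current value, which gives the first bound. Next, $R_i-\nabla_iF(x^k)\in\partial g_i(x_i-R_i)$. Monotonicity of $\partial g_i$ gives $\langle\tilde v-\nabla_iF(x^k)+R_i,\,s+R_i\rangle\le0$. Therefore

$$\tau\|s\|^2+\|R_i\|^2\le C\|s\|\|R_i\|+\varepsilon(\|s\|+\|R_i\|).$$

Young's inequality gives the other two bounds. ∎

We use D2 through two counting facts.

First, call an update $k\ge a$ *late after $a$* if $r_k>a$. Among an agent's updates from time $a$ onward, all but possibly the first $P$ are late after $a$.

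Second, and for the same reason, each iteration belongs to at most $NP$ read windows. If $W_k\subseteq I$, then $U_S(W_k)^2\le U_S(W_k)U_S(I)$. Every safe interval $I$ therefore satisfies

$$\sum_{k:\,W_k\subseteq I}\alpha_S(W_k)^2\le NP\,\alpha_S(I)^2. \tag{5}$$

### C. Proof of Theorem 2

The usual Cauchy–Schwarz estimate of a delay error loses a factor that depends on the length of the window. We replace it with a bound independent of that length.

Call a coalition $S$ *controlled* if there is a constant $C$ such that, for small $\gamma P$,

$$\operatorname{osc}(I)\le C\alpha_S(I)\quad\text{for every safe interval }I. \tag{6}$$

Step 1 derives estimates for a coalition whose proper subcoalitions are controlled. Step 2 proves by induction that all coalitions other than $\mathcal N$ are controlled. Step 3 deduces descent.

**Step 1 – Estimates over a round.** Put $T=\lceil1/\gamma\rceil+P$, so that $\gamma T\le3$. An *$S$-round* is an interval that ends as soon as every agent of $S$ has made at least $T$ updates in it.

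**Lemma 7.** Let $S\ne\emptyset$ be a coalition, possibly $\mathcal N$, whose proper subcoalitions are controlled. For small $\gamma P$, the following hold on safe intervals.

(a) If some agent of $S$ updates at most $T$ times in $I$, then $\operatorname{osc}(I)\le C\alpha_S(I)$. This applies to every $S$-round. It also gives $\varepsilon_k\le C\alpha_S(W_k)$ whenever $i^k\in S$.

(b) Let $J=[a,b)$ be an $S$-round and $\alpha=\alpha_S(J)$. Then $\|R_S(x^t)\|\le C\alpha$ for $a\le t\le b$. Moreover, for all $y\in\mathcal X$,

$$G_S(x^b)-G_S(y)+\langle\nabla_SF(x^b),x_S^b-y_S\rangle\le C\alpha\big(\alpha+\|x_S^b-y_S\|\big). \tag{7}$$

(c) Suppose that $J$ immediately follows an $S$-round $J^-$. With $\alpha_-=\alpha_S(J^-)$ and $u=U_S(J)$, we have

$$\frac\gamma\tau\sum_{k\in J,\ i^k\in S}\varepsilon_k^2\le\frac{\alpha^2+\alpha_-^2}{8} \tag{8}$$

and

$$\begin{aligned}(F+G_S)(x^b)-(F+G_S)(x^a)\le{}&-\tfrac38\alpha^2+\tfrac18\alpha_-^2+C\alpha u\\&+\langle\nabla_{S^c}F(x^b),x^b_{S^c}-x^a_{S^c}\rangle.\end{aligned} \tag{9}$$

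*Proof.* (a) Let $\mathcal T$ be the team of that agent. By D1, it makes fewer than $B(T+1)\le4B/\gamma$ updates in $I$. By Cauchy–Schwarz and Lemma 6(a), its members travel a total distance of at most $(4B\,\mathcal E_S(I)/\tau)^{1/2}$. Hence $\alpha_{S\setminus\mathcal T}(I)\le C\alpha_S(I)$, and (6) for $S\setminus\mathcal T$ proves the claim.

The agent that completes a round updates exactly $T$ times in it. Agent $i^k$ updates fewer than $P$ times in $W_k$. This gives the two applications.

(b) Fix $i\in S$. At least $T-P\ge1/\gamma$ of its updates in $J$ are late after $a$. Their windows lie in $J$, so they satisfy $\varepsilon_k\le C\alpha$. One of them, say $k_0$, has $w_{k_0}\le\alpha^2$. Lemma 6 gives $\|R_i(x^{k_0})\|\le C\alpha$. Since $R$ is Lipschitz and $\operatorname{osc}(J)\le C\alpha$, the residual bound holds throughout $J$.

By Lemma 6 again, every late update $k$ of $i$ in $J$ satisfies

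$$\|\hat x^k-x_i^b\|+\|\tilde v^k-\nabla_iF(x^b)\|\le C\alpha.$$

We may choose $k_0$ among the updates of $i$ that follow its first $P$ in $J$, so that all its subsequent updates are late. Consider the convex function

$$\psi(z)=g_i(z)-g_i(y_i)+\langle\nabla_iF(x^b),z-y_i\rangle.$$

By (3), $\psi$ is at most $C\alpha(\alpha+\|x_i^b-y_i\|)$ at $x_i^{k_0}$ and at $\hat x^k$ for each update $k\in[k_0,b)$ of $i$. The block $x_i^b$ is a convex combination of these points, so it obeys the same bound. Summing over $i\in S$ gives (7).

(c) For $k\in J$ with $i^k\in S$, the window $W_k$ lies in $J^-\cup J$, because $T\ge P$. By (a) and (5), the left side of (8) is at most $C\gamma P(\alpha^2+\alpha_-^2)$. This proves (8) for small $\gamma P$.

By (4) and (8), the updates of $S$ change $F+G_S$ in total by at most $-\frac12(\alpha^2-u^2)+\frac18(\alpha^2+\alpha_-^2)$. An update $k\in J$ by an agent $i\notin S$ changes it by at most

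$$\gamma\langle\nabla_iF(x^b),s^k\rangle+C\operatorname{osc}(J)\,\gamma\|s^k\|.$$

Summing and using $u\le\alpha$ gives (9). ∎

**Step 2 – Induction over coalitions.**

**Lemma 8.** Every coalition $S\ne\mathcal N$ is controlled.

*Proof.* For $S=\emptyset$, (6) is the triangle inequality. Let $S\ne\emptyset$, and assume the claim for its proper subcoalitions.

Split a safe interval $I=[a,b)$ into consecutive $S$-rounds $J_1,\dots,J_n$ and an incomplete remainder. Lemma 7(a) bounds the oscillation of the remainder by $C\alpha_S(I)$. It remains to treat the union of the rounds. Write $\alpha_j=\alpha_S(J_j)$ and $u_j=U_S(J_j)$, and let $z^j$ be the iterate at the end of $J_j$.

*Case E1.* By (2) and Lemma 7(b), there is a point $y$ attaining $V_S(z^j)$ with $\|y-z^j\|\le C\alpha_j$. It belongs to $\mathcal L^0$. Convexity in $x_S$ and (7) give

$$0\le\delta_S(z^j)\le C\alpha_j^2. \tag{10}$$

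For $j\ge2$, put $y'=(y_S,z^{j-1}_{S^c})\in\mathcal K$. Then

$$\delta_S(z^{j-1})\ge(F+G_S)(z^{j-1})-(F+G_S)(y').$$

Since $\|y'-y\|\le u_j\le\alpha_j$, smoothness gives

$$F(y')-F(y)\le-\langle\nabla_{S^c}F(z^j),z^j_{S^c}-z^{j-1}_{S^c}\rangle+C\alpha_ju_j.$$

When we combine these inequalities with (9), the inner products cancel:

$$\delta_S(z^j)-\delta_S(z^{j-1})\le-\tfrac38\alpha_j^2+\tfrac18\alpha_{j-1}^2+C\alpha_ju_j.$$

Set $\Phi_j=\delta_S(z^j)+\alpha_j^2/8$. Young's inequality gives $\Phi_j+\alpha_j^2/8\le\Phi_{j-1}+Cu_j^2$. By (10), $\alpha_j^2/8\le\Phi_j\le C\alpha_j^2$. Hence there is a constant $\theta<1$ such that

$$\sqrt{\Phi_j}\le\theta\sqrt{\Phi_{j-1}}+Cu_j.$$

Summing over $j$ yields

$$\sum_j\operatorname{osc}(J_j)\le C\sum_j\alpha_j\le C\Big(\alpha_1+\sum_ju_j\Big)\le C\alpha_S(I).$$

*Case E2.* Let $x^t$ be an iterate in one of the rounds, endpoints included. The point $(x_S^t,x^a_{S^c})$ belongs to $\mathcal H$ and is within $U_S(I)$ of $x^t$. By Lemma 7(b) and (2), $x_S^t$ is within $\varrho=C\alpha_S(I)$ of some point $p^t$ of the fixed set $Z_S(x^a_{S^c})$.

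Enlarge $C$ so that $\operatorname{osc}(J_j)\le\varrho$ for all $j$. Then $\|p^{t+1}-p^t\|\le3\varrho$. After loops are erased, any two of the points $p^t$ are joined by at most $M-1$ such steps. Thus $x_S$ oscillates by at most $3M\varrho$. The other blocks oscillate by at most $U_S(I)$. ∎

**Step 3 – Descent and rate.** There are finitely many coalitions, so one constant $\bar\gamma$ meets all the smallness requirements. By Lemma 8, Lemma 7 applies to $S=\mathcal N$, for which $\alpha_{\mathcal N}^2=\mathcal E_{\mathcal N}$.

Suppose $x^0,\dots,x^k\in\mathcal L^0$. Sum (4) with $y=x^t$ over $t\le k$, and use Lemma 7(a) and (5). After reducing $\bar\gamma$ if necessary, we obtain

$$V(x^{k+1})-V(x^0)\le-\Big(\frac12-C\gamma P\Big)\gamma\sum_{t\le k}w_t\le-\frac\gamma4\sum_{t\le k}w_t.$$

This proves (a) by induction. In particular, every interval is safe.

Split the whole run into $\mathcal N$-rounds $J_1,J_2,\dots$, which are finite by D1. The last display gives $\sum_j\alpha_j^2\le4\Delta$. Lemma 7(b) now proves (b).

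Any $T$ consecutive epochs contain at least $T$ updates of every agent. The number $j(k)$ of rounds completed before iteration $k$ therefore satisfies

$$j(k)\ge\lfloor m(k)/T\rfloor\ge\gamma m(k)/3-1. \tag{11}$$

If $\gamma m(k)\ge6$, some completed round has $\alpha_j^2\le24\Delta/(\gamma m(k))$. Lemma 7(b) gives (c). ∎

### D. Proof of Theorem 3

Keep the rounds of Step 3, with endpoints $z^j$. We know that $\alpha_j\to0$.

**Step 1 – The limiting value.** We follow the argument of [2], [3]. By B1 and Lemma 7(b), for large $j$ there is $y^j\in\mathcal X^\star\cap\mathcal K$ with $\|y^j-z^j\|\le C\alpha_j$. Since $\|z^j-z^{j-1}\|\le C\alpha_j$, we have $y^j-y^{j-1}\to0$. By B2, $V(y^j)$ eventually equals a constant $V^\star$.

Inequality (7) and smoothness give $V(z^j)-V^\star\le C\alpha_j^2$. In the other direction, every stationary $y\in\mathcal K$ satisfies

$$V(x)-V(y)\ge-\tfrac L2\|x-y\|^2\qquad(x\in\mathcal K). \tag{12}$$

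Thus $V(z^j)\to V^\star$.

**Step 2 – Contraction.** Put $\Phi_j=V(z^j)-V^\star+\alpha_j^2/8$. By (9) with $S=\mathcal N$,

$$\Phi_j+\alpha_j^2/4\le\Phi_{j-1}.$$

So $\Phi_j$ decreases to zero and is nonnegative. For large $j$ we also have $\Phi_j\le C\alpha_j^2$, whence $\Phi_j\le\theta^2\Phi_{j-1}$ for a constant $\theta\in(0,1)$. It follows that $\Phi_j=O(\theta^{2j})$ and $\alpha_j=O(\theta^j)$.

**Step 3 – The whole sequence.** Since $\operatorname{osc}(J_j)\le C\alpha_j$, the iterates converge to some $x^\star$, and $\|x^k-x^\star\|=O(\theta^j)$ for $k\in J_j$. The limit is stationary by Theorem 2, and $V(x^\star)=V^\star$ by B2.

For $k\in J_j$, (4) and (8) give

$$V(x^k)\le V(z^{j-1})+(\alpha_j^2+\alpha_{j-1}^2)/8\le V^\star+O(\theta^{2j}).$$

The corresponding lower bound follows from (12). Finally, (11) gives the theorem with $c=\frac13\log(1/\theta)$. ∎

### E. Proof of Theorem 4

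Without Assumption E, the bound (6) is unavailable, and we do not show that $V$ decreases. Instead, we keep all the partial minima $V_S$ below falling barriers. The resulting nested sets play the role of the boxes in the asynchronous convergence theorem of [7].

Write $V^\star=V(x^\star)$. If $\Delta=0$, Lemma 6(c) shows that the iterates never move. Otherwise take $\mathcal L=\{V\le V^\star+2\Delta\}$. This set is compact, because $V$ is closed and convex with a unique minimizer.

**Step 1 – Two consequences of convexity.** First, we have quadratic growth (compare [22]):

$$\|x-x^\star\|^2\le C(V(x)-V^\star)\qquad(x\in\mathcal L). \tag{13}$$

Indeed, B1 and compactness give $\|z-x^\star\|\le C\|R(z)\|$ on all of $\mathcal L$. Take $z=\operatorname{prox}_V(x)$. Then $z\in\mathcal L$ and $\|x-z\|^2\le2(V(x)-V^\star)$. Since $z=\operatorname{prox}_G(x-\nabla F(z))$, nonexpansiveness gives $\|R(z)\|\le\|x-z\|$. This proves (13).

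Second, let $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Then

$$\|\nabla F(x)-\nabla F(y)\|^2\le C\,D_F(x,y)\qquad(x,y\in\mathcal K). \tag{14}$$

To see this, put $q=\nabla F(x)-\nabla F(y)$. The function $F$ is convex with Lipschitz gradient on a convex neighborhood of the compact set $\mathcal K$. For a small $t>0$ independent of $x$ and $y$, we therefore have $0\le D_F(x-tq,y)\le D_F(x,y)-t\|q\|^2/2$.

**Step 2 – The barriers.** Let $\sigma\in(0,1/4]$ be a constant chosen below. Define

$$\eta_N=1,\qquad\eta_n=\sigma\eta_{n+1}^2\quad(0\le n<N),\qquad\zeta=\eta_0^2.$$

Set $\nu=c_1\zeta/4$, where $c_1\in(0,1)$ is specified after (19), and put

$$\beta_k=2\Delta e^{-\nu\gamma m(k)},\qquad h_S(k)=(1-\eta_{|S|})\beta_k-\big(V_S(x^k)-V^\star\big).$$

Assume $\gamma P\le\zeta$. In the rest of this proof, $C$ and $c_1$ do not depend on $\sigma$.

We claim that $h_S(k)\ge0$ for all $S\subseteq\mathcal N$ and all $k$. The case $S=\emptyset$, together with (13), proves the theorem.

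We have $h_{\mathcal N}\equiv0$, and $h_S(0)\ge\beta_0/4$ for $S\ne\mathcal N$. Suppose that the claim holds through time $K$ but fails for some $S$ at time $K+1$. Put $n=|S|<N$, and let $a\le K$ be the last time with $h_S(a)\ge\zeta\beta_a$.

For $a<t\le K$ we have $0\le h_S(t)<\zeta\beta_t$. Comparison with $h_\emptyset(t)\ge0$ and $h_{S\cup\{i\}}(t)\ge0$ gives

$$\delta_S(x^t)\le\eta_n\beta_t,\qquad V_S(x^t)-V_{S\cup\{i\}}(x^t)\ge\tfrac12\eta_{n+1}\beta_t\quad(i\notin S). \tag{15}$$

By D2, $m(k)-m(r_k)\le P$. Hence

$$\beta_{r_k}\le2\beta_k,\qquad\beta_{r_k}-\beta_k\le2\gamma P\beta_k. \tag{16}$$

Updates by agents in $S$ leave $V_S$ unchanged. Consider an update $k\le K$ by an agent $i\notin S$. Let $y^k$ attain $V_S(x^k)$, and put $e_k=\|v^k-\nabla_iF(y^k)\|$. Applying (4) at $y^k$ gives

$$V_S(x^{k+1})\le V_S(x^k)-\frac\gamma2w_k+\frac\gamma\tau e_k^2. \tag{17}$$

By (13) and (16), the points $y^k,x^{r_k},\dots,x^k$ are all within $C\sqrt{\beta_k}$ of $x^\star$. Lemma 6(c) and (17) then give

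$$\|s^k\|\le C\sqrt{\beta_k},\qquad V_S(x^{k+1})-V_S(x^k)\le C\gamma\beta_k. \tag{18}$$

Next, let $z$ attain $V_{S\cup\{i\}}(x^k)$. Convexity and optimality of $y^k$ in the blocks $S$ imply

$$V(y^k)-V(z)\le g_i(x_i^k)-g_i(z_i)+\langle\nabla_iF(y^k),x_i^k-z_i\rangle.$$

By (13), $\|x_i^k-z_i\|\le C\sqrt{\beta_k}$. Lemma 6(a) therefore yields a constant $C_1$ such that

$$V_S(x^k)-V_{S\cup\{i\}}(x^k)\le w_k+C_1\sqrt{\beta_k}\,\big(\sqrt{w_k}+e_k\big). \tag{19}$$

This constant depends only on those in Lemma 6 and (13). We set $c_1=1/(16(1+C_1)^2)$.

**Step 3 – Late updates make progress.** Among the updates in $[a,K]$ by agents outside $S$, call those with $r_k>a$ *late* and the others *early*. There are at most $NP$ early updates. We prove by induction on $k$ that every late update satisfies

$$w_k\ge c_1\eta_{n+1}^2\beta_k,\qquad V_S(x^{k+1})\le V_S(x^k)-\frac\gamma4w_k. \tag{20}$$

Let $k$ be late and $i=i^k$. Since $h_S(r_k)\ge0$ and $h_S(k)<\zeta\beta_k$, (16) gives

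$$V_S(x^{r_k})-V_S(x^k)\le(\zeta+2\gamma P)\beta_k.$$

Apply the induction hypothesis to the late updates in $W_k$, and (18) to the early ones. We obtain

$$\gamma\sum_{t\in W_k\text{ late}}w_t\le C\zeta\beta_k.$$

For these late updates, the first bound in (20) gives $\|s^t\|\le\sqrt{w_t/\tau}\le Cw_t/(\eta_{n+1}\sqrt{\beta_k})$. Using (18) for the early ones, we conclude that

$$u:=U_S(W_k)\le C\Big(\frac\zeta{\eta_{n+1}}+\gamma P\Big)\sqrt{\beta_k}\le C\eta_0\sqrt{\beta_k}.$$

Let $x'=x^{t_k}$ be the snapshot. Only block $i\notin S$ of the copies can differ from $x'$, so $\|v^k-\nabla_iF(x')\|\le Cu$.

Put $y'=(y^k_S,x'_{S^c})$, so that $\|y'-y^k\|\le u$. Optimality of $y^k$ in the blocks $S$ gives

$$\delta_S(x')\ge V(x')-V(y')\ge D_F(x',y^k)-D_F(y',y^k)\ge D_F(x',y^k)-\tfrac L2u^2.$$

Since $a<t_k\le K$, (14)–(16) now imply

$$e_k^2\le C(\delta_S(x')+u^2)\le C\eta_n\beta_k=C\sigma\eta_{n+1}^2\beta_k.$$

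Fix $\sigma$ small enough that this bound ensures both

$$C_1e_k\le\tfrac14\eta_{n+1}\sqrt{\beta_k}\qquad\text{and}\qquad e_k^2/\tau\le\tfrac14c_1\eta_{n+1}^2\beta_k.$$

Then (15) and (19) give $w_k+C_1\sqrt{\beta_kw_k}\ge\eta_{n+1}\beta_k/4$. By the choice of $c_1$, this forces the first inequality in (20). The second follows from (17).

**Step 4 – No barrier is crossed.** The sequence $\beta_k$ is constant during an epoch. At the end of the epoch it drops by at most $\nu\gamma\beta_k$.

Fix $i\notin S$, and consider the epochs whose right endpoints lie in $(a,K+1]$. Each of them, except possibly the first $P+1$, contains a late update of $i$. By (20), that update lowers $V_S$ by at least $\nu\gamma\beta_k$, which offsets the drop of the barrier.

The first $P+1$ drops and the early updates together reduce $h_S$ by at most $C\gamma P\beta_a$. No other update increases $V_S$. Therefore

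$$h_S(K+1)\ge(\zeta-C\gamma P)\beta_a>0$$

once $\gamma P$ is below a suitable constant $\bar\gamma\le\zeta$. This contradicts the choice of $K$. The theorem follows with $c=\nu$. ∎

### F. Miscellaneous results

**From growth to error bounds.** We need a uniform version of an implication in [22]. Let $V$ be coercive and $F$ convex in $x_S$, and put $Z_S(u)=\arg\min V(\cdot,u)$. Suppose that on each level set there is a constant $C$ with

$$\operatorname{dist}(x_S,Z_S(x_{S^c}))^2\le C\delta_S(x). \tag{21}$$

We show that the inequality in (2) holds on each level set.

For $x$ in a level set, put $p=(x_S-R_S(x),x_{S^c})$. These points form a bounded subset of $\mathcal X$. The vector $\xi=R_S(x)+\nabla_SF(p)-\nabla_SF(x)$ is a subgradient of $V(\cdot,x_{S^c})$ at $p_S$, and $\|\xi\|\le C\|R_S(x)\|$. Since $V(p)\le V(x)+\|\xi\|\|R_S(x)\|$, the points $p$ lie in a common level set.

With $d=\operatorname{dist}(p_S,Z_S(x_{S^c}))$, (21) and convexity give $d^2\le C\delta_S(p)\le C\|\xi\|d$. The inequality in (2) follows.

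The set $\mathcal H$ lies in a level set. Indeed, it is compact, and each $g_i$ is bounded on $\mathcal L^0$, because $F$ is bounded there and every $g_j$ is bounded below there. Thus (2) and E1 hold. For $S=\mathcal N$ we obtain B1, and B2 follows from convexity.

**Proof of Proposition 1.** (a) We verify (21) for every $S$, adapting an argument from [24]. Let $\pi(y)=\langle b_S,y\rangle+G_S(y)$, and let $A_S$ consist of the columns belonging to $S$. For any $\bar y\in Z_S(u)$, strict convexity of $h$ gives

$$Z_S(u)=\{y\in\mathcal X_S:A_Sy=A_S\bar y,\ \pi(y)\le\pi(\bar y)\}.$$

This is a linear system whose coefficient matrix does not depend on $u$. Hoffman's theorem [23] bounds the distance to the solution set of a consistent linear system by a constant times the constraint violation. The constant depends only on the matrix. Hence

$$\operatorname{dist}(x_S,Z_S(u))\le C\big(\|A_S(x_S-\bar y)\|+[\pi(x_S)-\pi(\bar y)]_+\big).$$

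If $x=(x_S,u)$ lies in a given level set, so does $(\bar y,u)$. Strong convexity of $h$ on bounded sets and optimality of $\bar y$ give $\|A_S(x_S-\bar y)\|^2\le C\delta_S(x)$. Since $h$ is Lipschitz on bounded sets, we also have $\pi(x_S)-\pi(\bar y)\le\delta_S(x)+C\sqrt{\delta_S(x)}$. Finally, $\delta_S$ is bounded on the level set, and (21) follows.

(b) Uniform strong convexity gives (21) directly. If the hypothesis holds for $\mathcal N$, it holds for every $S$.

(c) The domain of $G_S$ is a finite union of relatively open polyhedra, on each of which $G_S$ is affine. Write the affine hull of one such cell as $p_0+\operatorname{range}(\Gamma)$, where $\Gamma$ has full column rank. There is a fixed vector $\ell$ such that $\Gamma^T\xi=\ell$ for every subgradient $\xi$ at every point of the cell.

The polynomial $\det(\Gamma^TQ_{SS}\Gamma)$ is nonzero at $Q=I$. There are finitely many cells and sets $S$, so all these determinants are nonzero outside a set of measure zero. For boxes and $\ell_1$ penalties, the columns of $\Gamma$ can be chosen as coordinate vectors, and the determinants are principal minors.

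Put $p=x_S-R_S(x)$ and $q=Q_{SS^c}x_{S^c}+b_S$. Then

$$(I-Q_{SS})R_S(x)-Q_{SS}p-q\in\partial G_S(p).$$

Multiply by $\Gamma^T$ for the cell containing $p$. Solving the resulting equation shows that $p$ is within $C\|R_S(x)\|$ of

$$p_0-\Gamma(\Gamma^TQ_{SS}\Gamma)^{-1}\big(\Gamma^T(Q_{SS}p_0+q)+\ell\big).$$

For a zero-dimensional cell, this point is understood to be $p_0$. These points, one per cell, depend only on $x_{S^c}$. They form a set $Z_S(x_{S^c})$ satisfying (2) and E2.

For $S=\mathcal N$, the same construction gives a finite set $Z\supseteq\mathcal X^\star$, so B2 holds. If $z\in Z$ is nearest to $x$, global Lipschitz continuity of $R$ gives $\|R(z)\|\le C\|R(x)\|$. Since $Z$ is finite, $z$ is stationary when $\|R(x)\|$ is small enough. This proves B1. ∎
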